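# Which Datasets Can Be Completely Certified? Exact Limits for Networks with Continuous Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is completely provable if a verifier certifies it at every radius below half the separation of the data. Mirman, Baader and Vechev found three points on a line for which no ReLU network is completely provable with interval analysis. Their example becomes easy once the network may use absolute values or the verifier may use linear programming. We determine which obstructions survive these changes.

The answer depends only on where the box around each data point touches boxes of the opposite label. Under single-neuron convex relaxations, with arbitrary continuous activations, a completely provable classifier exists exactly when each connected component of each such contact set lies in one facet. Three points in the plane violate this condition, and they also defeat the standard semidefinite relaxation. For interval analysis, the least number of nested non-monotone activations is exactly $\lceil\log_2\tau\rceil$, where $\tau$ counts the facets needed to hold the components. We also characterize the datasets that become provable with bounded input splitting.

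## 1 Introduction

Scalable verifiers for neural networks are incomplete, so certified defenses choose the network to suit the verifier [MGV18, GDS+18]. Mirman, Baader and Vechev [MBV21] showed that this freedom has limits. Label the points $-2,0,2$ by $-,+,-$. No ReLU network allows interval analysis to prove these labels at all radii below $1$.

The function $1-|x|$ classifies these points. Interval analysis certifies it if $|\cdot|$ is an activation, and the linear-programming (LP) relaxation certifies its usual ReLU encoding. The authors of [MBV21] note that non-monotone activations escape their theorem, and suggest that a more general obstruction exists. We ask for the whole boundary:

> **Which datasets have a completely provable classifier, if we may choose the activations and strengthen the verifier?**

Around each data point, draw the closed cube whose radius is half the separation of the data. Its *contact set* is the part that touches cubes of the opposite label (Figure 1). The answer can be read off from how the contact sets sit in the facets.

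```
                                 +-----+
                                 |  -  |
   +-----#-----#-----+           #######-----+
   |  -  #  +  #  -  |           |  +  #  -  |
   +-----#-----#-----+           +-----#-----+
           (a)                        (b)
```
*Figure 1. Contact sets are marked #. Dataset (a) needs a non-monotone activation or a verifier stronger than intervals. For dataset (b), no continuous activations and no single-neuron relaxation suffice.*

**Main contributions.**

- **Impossibility for all continuous activations (Theorem 4.2, Corollary 4.3).** Dataset (b) has no completely provable classifier of any size under any single-neuron relaxation. This remains true if the verifier is also given every convex constraint that holds for all executions of the network.
- **Exact cost of interval analysis (Theorem 5.2).** Interval analysis succeeds with $L$ nested non-monotone activations if and only if, for each cube, some $2^L$ facets suffice to hold every component of the contact set. For ReLU networks, the whole contact set must lie in one facet.
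- **Exact limit of single-neuron relaxations (Theorem 5.3).** A completely provable classifier exists if and only if each component lies in a facet. A ReLU network of depth eight then suffices for the LP.
- **Exact limit of input splitting (Theorem 5.5).** Splitting the input into boundedly many boxes suffices if and only if each contact set lies *locally* in a facet.

## 2 Problem Motivation

Interval-analyzable networks approximate every continuous function [BMV20, WAPJ22], but the network changes with the required precision. The impossibility theorem of [MBV21] concerns one network that must work all the way to the decision boundary. We take complete provability and the relative subset relation from that paper. We also take its strategy of finding a smaller box whose analysis still contains a boundary value.

The closest later result is due to Baader, Müller, Mao and Vechev [BMMV24]. They show that every univariate convex piecewise linear function has a ReLU encoding on which the Triangle LP is precise, while $\max(x_1,x_2)$ has none. Their negative result fixes both the activation and the function. Ours allows all continuous activations and fixes only the sign of the function on three squares. It also recovers theirs (Corollary 4.4).

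Positive results are known for multivariate primitives. Networks of $l_\infty$-distance neurons certify every separated dataset [ZJHW22], and multi-neuron relaxations can bound a suitable encoding of any continuous piecewise linear function exactly [MZV24]. By Kolmogorov's theorem [Kol57], sums and continuous univariate functions compute every continuous function on a cube. One might therefore hope that well-chosen activations could replace multivariate primitives in verification too. Our results show that they cannot.

## 3 Background

### 3.1 General Notation

A *box* in $\mathbb R^d$ is a product of non-empty compact intervals, and a *cell* is a box with non-empty interior. A *facet* of a cell $B$ is obtained by fixing one coordinate at an endpoint. An *inner box* of $B$ is a box contained in $\operatorname{int}B$.

We write $C|_k$ for the projection of $C$ to coordinate $k$, and $\mathcal H(C)$ for the smallest box containing $C$. Following [MBV21], $M\sqsubset B$ means $M\subseteq\operatorname{relint}B$.

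### 3.2 Networks and Their Analysis

**Definition 3.1 (Network).** A network has nodes $z_1,\dots,z_m$. The first $d$ are the inputs. Every later node is a *neuron* $z_j=\sigma_j(t_j(z))$, where $t_j$ is an affine form in earlier nodes and $\sigma_j:\mathbb R\to\mathbb R$ is continuous. The output is an affine form $f=t_{\rm out}(z)$. The *trace* $z(x)\in\mathbb R^m$ lists the node values on input $x$.

Non-zero coefficients define a directed graph on the nodes. The *depth* is the largest number of neurons on a path. The *folding depth* is the largest number of neurons with non-monotone activation on a path. Skip connections and identity activations are allowed, so the networks of [MBV21] are included and have folding depth zero.

**Definition 3.2 (Interval Analysis).** For a box $M$, let $z_k^\#(M)=M|_k$ for $k\le d$, and continue by
$$\Big(c+\sum_k a_kz_k\Big)^\#(M)=c+\sum_k a_k\,z_k^\#(M),\qquad z_j^\#(M)=\sigma_j\big(t_j^\#(M)\big).$$

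For an interval $I$, let $\Gamma_j(I)=\{(t,\sigma_j(t)):t\in I\}$.

**Definition 3.3 (Single-Neuron Relaxations).** Let $K\subseteq\mathbb R^m$ be a convex set containing all traces. Define
$$R_d(M)=\{z\in K:(z_1,\dots,z_d)\in M\},$$
$$R_j(M)=\big\{z\in R_{j-1}(M):(t_j(z),z_j)\in\operatorname{conv}\Gamma_j(I_j)\big\},\qquad I_j=t_j(R_{j-1}(M)).$$
We denote $t_{\rm out}(R_m(M))$ by $f^\Delta(M)$ when $K=\mathbb R^m$, and by $f^\star(M)$ when $K=\operatorname{conv}z(\mathbb R^d)$.

Induction on $j$ shows that these sets grow with $M$ and $K$, and that $z(M)\subseteq R_m(M)\subseteq\prod_j z_j^\#(M)$. Hence
$$f(M)\subseteq f^\star(M)\subseteq f^\Delta(M)\subseteq f^\#(M).\tag{1}$$
The analysis $\Delta$ is the optimal single-neuron relaxation [SYZ+19]. For ReLU it is the Triangle LP, which is at least as tight as CROWN and DeepPoly. The analysis $\star$ is an idealized strengthening that we use for negative results.

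**Remark 3.4 (The Semidefinite Relaxation).** The analysis $\star$ also subsumes the SDP of [RSL18]. Append to a ReLU network the neurons $z_j^2$ and $(z_j+z_k)^2$, leaving the output unchanged. The matrix $P=(1,z)(1,z)^\top$ of the original nodes is then an affine function of the enlarged trace. The constraint $P\succeq0$ and the SDP's ReLU constraints hold on all traces, hence on their convex hull.

The remaining constraints are $P_{kk}\le(l_k+u_k)z_k-l_ku_k$, with $[l_k,u_k]$ obtained by interval arithmetic. These follow from the convex hull constraint of the neuron $z_k^2$. So whatever the SDP proves about a network, $\star$ proves about the enlarged network.

### 3.3 Datasets and Contact Sets

A *dataset* $D$ consists of cells $B_1,\dots,B_n$ with labels $l_i\in\{-1,1\}$, such that cells with opposite labels have disjoint interiors. Labelled points $x_i$ define the dataset of cubes centered at the $x_i$ with radius $\frac12\min_{i\ne j}\|x_i-x_j\|_\infty$.

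**Definition 3.5 (Complete Provability).** An analysis $A\in\{\#,\Delta,\star\}$ *proves* a box $M\subseteq B_i$ if $l_iy>0$ for all $y\in f^A(M)$. The network $f$ is *completely $A$-provable* if $A$ proves every inner box of every cell.

For labelled points and $A=\#$, this is complete $1$-provability in [MBV21].

**Definition 3.6 (Facet Number).** The *contact boxes* of $B_i$ are the non-empty sets $B_i\cap B_j$ with $l_j\neq l_i$. Their union $N_i\subseteq\partial B_i$ is the *contact set*. Let $\tau_i$ be the least size of a family of facets of $B_i$ such that every connected component of $N_i$ lies in one member of the family. Put $\tau_i=\infty$ if there is no such family. The *facet number* is $\tau(D)=\max\{1,\tau_1,\dots,\tau_n\}$.

A contact point is a limit of interior points of cells of both labels. Thus **a continuous function with the correct signs on the cell interiors vanishes on every contact set.**

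## 4 Connected Level Sets Defeat Every Activation

For ReLU networks and interval analysis, [MBV21, Theorem 5.10] shows that a value taken throughout a compact set $C$ appears in the analysis of some box $M\sqsubset\mathcal H(C)$. The example $1-|x|$ shows that this fails for general activations, and also for the LP. We show that it holds in both settings when $C$ is connected.

For a non-empty compact set $C$, fix a dense sequence $c_1,c_2,\dots$ in $C$. For continuous $g:C\to\mathbb R^p$, write $\bar g=\sum_{q\ge1}2^{-q}g(c_q)$. We need two facts of elementary convexity, proved in Appendix A.

**Lemma 4.1 (Averaging and Trimming).**

1. $\bar g\in\operatorname{relint}\operatorname{conv}g(C)$.
2. Let $\gamma:[a,b]\to\mathbb R^p$ be continuous, with $a<b$. Every point of $\operatorname{relint}\operatorname{conv}\gamma([a,b])$ lies in $\operatorname{conv}\gamma(J)$ for some compact interval $J\subset(a,b)$.

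**Theorem 4.2 (Connected Level Sets Induce Imprecision).** Suppose a network $f$ takes the constant value $y$ on a non-empty, compact, connected set $C$. Then there is a box $M\sqsubset\mathcal H(C)$ with $y\in f^\star(M)$.

*Proof Overview.* Average the traces over $C$. Since $C$ is connected, each neuron sweeps out a single point or a whole arc of its graph. In the second case, the average stays in the convex hull after the ends of the arc are trimmed. The averaged trace therefore remains feasible when the input box shrinks slightly. *(Full proof in Appendix A.)*

**Corollary 4.3 (Three Points in the Plane).** No network is completely $\star$-provable for
$$\{((0,0),+1),\ ((2,0),-1),\ ((0,2),-1)\}.$$

*Proof.* The contact set of $[-1,1]^2$ is the union of its top and right edges. It is connected and its hull is the whole square. Theorem 4.2 gives an inner box $M$ with $0\in f^\star(M)$. ∎

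By (1) and Remark 3.4, this rules out interval analysis, the LP and the SDP at once.

**Corollary 4.4 (No Precise Encoding).** If a network computes $\max(x_1,x_2)$ or $x_1x_2$ on $[0,1]^2$, then $f^\star(M)\ne f(M)$ for some box $M\subset(0,1)^2$.

*Proof.* The maximum equals $1$ on the top and right edges. The product equals $0$ on the bottom and left edges. Neither function takes the stated value in the open square. Apply Theorem 4.2. ∎

## 5 Facets Determine Complete Provability

### 5.1 Each Fold Doubles the Number of Facets

Fix a cell $B$. For a node or affine form $g$, let $g^\circ$ be the union of the intervals $g^\#(M)$ over all inner boxes $M$. Call the values in $g^\#(B)\setminus g^\circ$ *lost*. The folding depth of $g$ is that of the subnetwork on which it depends.

**Lemma 5.1 (Lost Values Come from Few Facets).** Let $g$ have folding depth at most $L$, and let $e$ be a lost value of $g$. There is a family of at most $2^L$ facets such that every connected subset of $\{x\in B:g(x)=e\}$ lies in one of them.

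*Proof Overview.* A lost value is an endpoint of its interval, and we follow it back to the inputs. At a sum or a monotone activation, it suffices to follow one earlier lost value. At a non-monotone activation there are at most two to follow. *(Full proof in Appendix B.1.)*

**Theorem 5.2 (Exact Folding Depth).** A dataset $D$ has a completely $\#$-provable network of folding depth at most $L$ if and only if $\tau(D)\le2^L$. When it does, $O(n^2d)$ neurons with activations ReLU and $|\cdot|$ suffice.

*Proof Overview.* For necessity, apply Lemma 5.1 to the output value $0$. For sufficiency, we build one test per facet. It equals $1$ on the components assigned to that facet, equals $0$ on the other components, and is provably below $1$ on inner boxes. A balanced tree of operations $|u-v|$ merges the tests. *(Full proof in Appendix B.2.)*

In particular, ReLU networks are completely interval-provable on exactly the datasets with $\tau(D)=1$. Necessity in this special case also follows from [MBV21, Theorem 5.10]. The three-point example of that paper has $\tau=2$.

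### 5.2 The Limit of Single-Neuron Relaxations

**Theorem 5.3 (Characterization).** The following are equivalent:

1. Every connected component of every contact set $N_i$ lies in a facet of $B_i$, that is, $\tau(D)<\infty$.
2. Some network with activations ReLU and $|\cdot|$ is completely $\#$-provable.
3. Some ReLU network of depth at most $8$ with $O(n^2d)$ neurons is completely $\Delta$-provable.
4. Some network with continuous activations is completely $\star$-provable.

*Proof Overview.* Theorem 4.2 shows that 4 implies 1. For the implication from 1 to 3, we reuse the facet tests. The LP can merge all of them in two further layers, because the upper side of each ReLU triangle moves down when the box shrinks. *(Full proof in Appendix B.3.)*

Thus adding $|\cdot|$ to the network and upgrading the verifier to the LP repair exactly the same datasets. Doing both repairs no more.

### 5.3 The Limit of Input Splitting

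A verifier that fails on a box can split it and try again.

**Definition 5.4.** A network is completely $A$-provable *with bounded splitting* if, for some $q$, every inner box of every cell is a union of at most $q$ boxes proved by $A$. A dataset is *locally flat* if, for every $i$, each point of $N_i$ has a neighborhood $U$ such that $N_i\cap U$ lies in a facet of $B_i$.

**Theorem 5.5 (Bounded Splitting).** The following are equivalent:

1. $D$ is locally flat.
2. Some ReLU network of depth $2$ is completely $\#$-provable with bounded splitting.
3. Some network is completely $\star$-provable with bounded splitting.

*Proof Overview.* If $D$ is locally flat, we cut each cell into pieces whose contacts lie in one facet. If it is not, we apply Theorem 4.2 at successively smaller scales around an offending point. This produces arbitrarily many points, no two of which lie in a common proved box. *(Full proof in Appendix B.4.)*

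The dataset of Corollary 4.3 is not locally flat at $(1,1)$. For every network, the number of pieces it requires is therefore unbounded as the radius tends to $1$.

Splitting does help on other datasets. Label the origin of $\mathbb R^3$ positive, and label $(2,1,-2)$, $(2,2,0)$ and $(1,2,2)$ negative. The contact set of the central cube is the path
$$(1,0,-1)\to(1,1,-1)\to(1,1,1)\to(0,1,1).$$
Consecutive segments share a facet, but no facet contains all three. This dataset is locally flat and has $\tau=\infty$.

### 5.4 Implications and Corollaries

**Corollary 5.6 (Depth and Complexity).**

1. There are $d+1$ labelled points in $\mathbb R^d$ for which every completely $\#$-provable network has depth at least $\log_2d$, whatever its width and activations. Depth $8$ suffices for ReLU under $\Delta$.
2. Given a rational dataset and an integer $L$, deciding whether a completely $\#$-provable network of folding depth at most $L$ exists is NP-complete. The problem is in P for $L=0$, and also when the folding depth is unrestricted.

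*Proof.* Let $\mathcal E$ be a non-empty family of non-empty subsets of $\{1,\dots,d\}$. Label the origin positive. For each $E\in\mathcal E$, add a negative point with coordinates $2$ on $E$ and $-1$ elsewhere. The cubes have radius $1$.

The contact box for $E$ has $x_k=1$ for $k\in E$ and $x_k\in[-1,0]$ otherwise. These boxes are pairwise disjoint. The facets of the central cube containing the box for $E$ are exactly those given by $x_k=1$ with $k\in E$. Each negative cell has $\tau_i=1$. So $\tau(D)$ is the least size of a set meeting every member of $\mathcal E$.

Taking all singletons gives $\tau=d$ and proves part 1. Taking the edges of a graph gives its vertex cover number. Vertex cover is NP-hard [Kar72], and adding disjoint edges makes the threshold a power of two.

In general, the components of $N_i$ are found from the intersection graph of the contact boxes. One can then check a proposed family of facets, or test $\tau=1$ or $\tau<\infty$, in polynomial time. ∎

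**Corollary 5.7 (Decision Trees).** Suppose the cells of $D$ tile a box, as the leaves of an axis-aligned decision tree do. A completely $\star$-provable network exists if and only if the label depends on at most one coordinate. The same criterion holds with bounded splitting.

*Proof.* If the label depends only on $x_k$, all contacts of a cell lie in its two facets orthogonal to coordinate $k$. Hence $\tau\le2$.

Conversely, suppose a network is completely $\star$-provable with bounded splitting. Refine the tiling to a product grid with at least two intervals per coordinate. The network remains so for this grid, which is therefore locally flat by Theorem 5.5.

Consider the $2^d$ cells around an interior grid vertex $p$, and suppose both labels occur. By local flatness, each of these cells lies on one side of a coordinate hyperplane through $p$ where all $2^{d-1}$ cells share its label. A positive half and a negative half are disjoint, so they are the two sides of the same hyperplane. Near $p$, the label therefore changes across exactly one hyperplane.

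Adjacent interior vertices of that hyperplane share a grid facet, so the change extends across the whole hyperplane. Two such hyperplanes in different directions would meet at an interior vertex, which is impossible. ∎

Finally, the obstruction needs activations that are both univariate and continuous. The first construction below is the interval counterpart of the nearest-neighbor network of [ZJHW22].

**Proposition 5.8 (Sharpness).** Every dataset is completely $\#$-provable if networks may use either a two-input $\min$ gate with its exact interval rule, or the step activation $\theta(t)=\mathbf 1_{t>0}$.

*Proof.* For a facet $F$ of $B_i$, let $s_F$ be the signed distance to its hyperplane, positive on $\operatorname{int}B_i$. Take
$$h_i=\operatorname{ReLU}\big(\min_Fs_F\big)\qquad\text{or}\qquad h_i=\theta\Big(\sum_F\theta(s_F)-2d+1\Big).$$
On an inner box of $B_i$, every $s_F^\#$ is positive, so $h_i^\#$ is positive. On an opposite cell, some $s_F^\#$ is non-positive, so $h_i^\#=\{0\}$. Also $h_i^\#$ is always non-negative. Thus $f=\sum_il_ih_i$ works. ∎

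ReLU networks compute $\min$, so every dataset has a ReLU classifier that is correct on all cell interiors. The obstructions above arise only in proving this.

## 6 Discussion and Future Work

Like the main theorem of [MBV21], our negative results concern a single network that works at every radius below the critical one. At any fixed smaller radius the contact sets are empty, and ReLU with interval analysis suffices. The results do not quantify the accuracy gap seen in certified training.

The analysis $\star$ may couple neurons through any convex constraint that is independent of the input box. It does not cover multi-neuron constraints recomputed for each box, branching on neurons, or Lipschitz certificates.

Our constructions use ReLU and $|\cdot|$. For a prescribed smooth activation, or for the SDP alone, the facet condition is necessary, and we have not determined whether it is sufficient.

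## 7 Conclusion

Complete provability is decided by the position of the contact sets. Interval analysis with monotone activations needs each contact set to lie in one facet. Arbitrary continuous activations and single-neuron relaxations need this for each component, and bounded splitting needs it locally. Each condition is also sufficient, and the three conditions are distinct.

## A Extended Proofs for Connected Level Sets

**Proof of Lemma 4.1.**

*Part 1.* The set $P=\operatorname{conv}g(C)$ is compact and convex, so it contains $\bar g$. If $\bar g\notin\operatorname{relint}P$, there is an affine function $\lambda$ that is non-negative on $P$, not identically zero on $P$, and zero at $\bar g$. Then $\sum_q2^{-q}\lambda(g(c_q))=0$, so every term vanishes. By density, $\lambda$ vanishes on $g(C)$ and hence on $P$, a contradiction.

*Part 2.* The convex set $P'=\operatorname{conv}\gamma((a,b))$ has closure $\operatorname{conv}\gamma([a,b])$. A convex set and its closure have the same relative interior [Roc70, Theorem 6.3]. The given point thus lies in $P'$, so it is a convex combination of finitely many points $\gamma(t)$ with $a<t<b$. Let $J$ be the interval they span. ∎

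**Proof of Theorem 4.2.** Let $\bar z$ be the average of the trace over $C$. Affine maps commute with averaging, so $t_{\rm out}(\bar z)=y$. By Lemma 4.1, $\bar z\in\operatorname{conv}z(\mathbb R^d)=K$.

Let $o$ be the center of $\mathcal H(C)$. For $0<s<1$ put
$$M_s=o+s(\mathcal H(C)-o).$$
These boxes increase with $s$, and their union is $\operatorname{relint}\mathcal H(C)$. Applying Lemma 4.1(1) to each coordinate gives, for all $s$ close to $1$,
$$(\bar z_1,\dots,\bar z_d)\in M_s.\tag{2}$$

Since $C$ is compact and connected, $t_j(z(C))$ is an interval $[a_j,b_j]$ for every neuron $j$. The image of $C$ under $x\mapsto(t_j(z(x)),z_j(x))$ is therefore exactly $\Gamma_j([a_j,b_j])$. If $a_j<b_j$, the two parts of Lemma 4.1 give a compact interval $J_j\subset(a_j,b_j)$ with
$$(t_j(\bar z),\bar z_j)\in\operatorname{conv}\Gamma_j(J_j).\tag{3}$$
Each $c\in C$ is the limit of the points $o+s(c-o)\in M_s$. So, for $s$ close to $1$, the interval $t_j(z(M_s))$ contains values on both sides of $J_j$. Thus
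$$J_j\subseteq t_j(z(M_s)).\tag{4}$$

There are finitely many neurons, so one box $M=M_s$ satisfies (2) and all instances of (4). We show that $\bar z\in R_j(M)$ by induction on $j$. For $j=d$, this follows from (2) and $\bar z\in K$. Suppose $\bar z\in R_{j-1}(M)$.

*Case: $a_j=b_j$.* Here $(t_j(\bar z),\bar z_j)=(a_j,\sigma_j(a_j))$. The induction hypothesis gives $a_j=t_j(\bar z)\in I_j$, so this point lies on $\Gamma_j(I_j)$.

*Case: $a_j<b_j$.* Since $z(M)\subseteq R_{j-1}(M)$, (4) gives $J_j\subseteq I_j$. Now (3) gives the required constraint.

Hence $\bar z\in R_m(M)$ and $y\in f^\star(M)$. ∎

## B Extended Proofs for the Characterizations

### B.1 Proof of Lemma 5.1

Finitely many inner boxes always lie in a common inner box. Therefore
$$z_k^\circ=\operatorname{int}(B|_k)\quad(k\le d),\qquad\Big(c+\sum a_kz_k\Big)^\circ=c+\sum a_kz_k^\circ,\qquad(\sigma(t))^\circ=\sigma(t^\circ).$$
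By induction and continuity, $g^\circ$ is an interval that is dense in $g^\#(B)$. So every lost value is an endpoint of $g^\#(B)$.

We now use structural induction on $g$. Let $X=\{x\in B:g(x)=e\}$.

*Case: $g$ is an input.* Then $X$ is a facet.

*Case: $g=c+\sum a_kz_k$, with all $a_k\ne0$.* Say $e$ is the upper endpoint; the other case is symmetric. Then $e=c+\sum a_ke_k$, where $e_k$ is the unique maximizer of $a_kv$ over $v\in z_k^\#(B)$. If every $e_k$ belonged to $z_k^\circ$, then $e$ would belong to $g^\circ$. So some $e_k$ is lost. On $X$ every summand attains its maximum, so $z_k=e_k$ on $X$. Use the family for $z_k$ and $e_k$.

*Case: $g=\sigma(t)$.* Let $P=\{v\in t^\#(B):\sigma(v)=e\}$. Every member of $P$ is a lost value of $t$, so $|P|\le2$. On a connected subset of $X$, the continuous function $t$ takes values in $P$ and is therefore constant. We may thus use the union of the families for $t$ and the members of $P$.

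If $\sigma$ is non-monotone, then $t$ has folding depth at most $L-1$, and the union has at most $2\cdot2^{L-1}$ members. If $\sigma$ is monotone, then $|P|=1$. Otherwise $\sigma$ would equal $e$ at both endpoints of $t^\#(B)$, hence throughout it, and $e$ would not be lost. ∎

### B.2 Proof of Theorem 5.2

**Necessity.** Let $f$ be completely $\#$-provable with folding depth at most $L$, and let $N_i\neq\emptyset$. Since $f$ vanishes on $N_i$, we have $0\in f^\#(B_i)$. No inner box has $0$ in its analysis, so $0$ is lost. Lemma 5.1 gives $\tau_i\le2^L$.

**Distance gadget.** For a box $Q=\prod_k[p_k,q_k]$, put
$$\operatorname{dist}_Q(x)=\sum_k\big(\operatorname{ReLU}(p_k-x_k)+\operatorname{ReLU}(x_k-q_k)\big).$$
The lower endpoint of $\operatorname{dist}_Q^\#(M)$ is the $l_1$-distance between $M$ and $Q$. If $M\subseteq Q$, the interval is $\{0\}$.

**Facet tests.** Fix $B=B_i=\prod_k[a_k,b_k]$, and write $\tau=\tau_i<\infty$. Choose facets $F_1,\dots,F_\tau$ as in Definition 3.6, and assign each component of $N_i$ to one facet containing it. This divides the contact boxes into groups $G_1,\dots,G_\tau$. Boxes in $G_r$ lie in $F_r$, and boxes in different groups are disjoint.

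Choose $\Lambda>0$ so large that any two disjoint contact boxes have $l_1$-distance at least $1/\Lambda$. Require the same of $B$ and any opposite cell disjoint from $B$.

Clamp the input to $B$, using the two-layer step construction of [BMMV24]:
$$y_k=b_k-\operatorname{ReLU}\big(b_k-a_k-\operatorname{ReLU}(x_k-a_k)\big).$$
Interval analysis is exact on each of these chains. In particular, $y^\#(M)\subseteq B$ always, and $y^\#(M)=M\cap B$ when $M$ meets $B$.

Let $s_r$ be the signed distance to the hyperplane of $F_r$, positive on $\operatorname{int}B$. Define
$$\beta_Q=\operatorname{ReLU}\big(1-\Lambda\operatorname{dist}_Q(y)\big),\qquad\psi_r=\operatorname{ReLU}\Big(1-\sum_{Q\in G_r}\beta_Q\Big),\qquad\varphi_r=\operatorname{ReLU}\big(1-\psi_r-s_r(y)\big).$$
These tests have depth at most $6$, use $O(nd)$ neurons in total, and have three properties.

- **(T1)** $\varphi_r^\#(M)\subseteq[0,1]$ for every box $M$. Indeed, the intervals of $\psi_r$ and $s_r(y)$ are non-negative.
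- **(T2)** For each inner box $M$ of $B$ there is $\eta\in(0,1)$ with $\varphi_r^\#(M)\subseteq[0,1-\eta]$ for all $r$. Indeed, $y^\#(M)=M$, and each $s_r$ has a positive minimum on $M$.
- **(T3)** If an opposite cell $V$ meets $B$, one of the intervals $\varphi_r^\#(V)$ is $\{1\}$ and the others are $\{0\}$.

To check (T3), let $Q=V\cap B\in G_r$. Then $y^\#(V)=Q$, so $\beta_Q^\#=\{1\}$ and $\psi_r^\#=\{0\}$. Also $s_r$ vanishes on $Q$, so $\varphi_r^\#=\{1\}$. For $r'\ne r$, the choice of $\Lambda$ gives $\beta_{Q'}^\#=\{0\}$ for all $Q'\in G_{r'}$. Hence $\psi_{r'}^\#=\{1\}$ and $\varphi_{r'}^\#=\{0\}$.

**Merging the tests.** Let $\Phi$ be the root of a balanced binary tree with leaves $\varphi_1,\dots,\varphi_\tau$ and operation $|u-v|$. Its folding depth is $\lceil\log_2\tau\rceil$. If $\tau=0$, let $\Phi=0$. Put
$$h_i=\operatorname{ReLU}\big(1-\Phi-\Lambda\operatorname{dist}_B(x)\big).$$

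If the intervals of $u$ and $v$ lie in $[0,c]$, so does the interval of $|u-v|$. By (T2), $h_i^\#(M)\subseteq[\eta,1]$ on an inner box $M$ of $B$.

On an opposite cell $V$ we have $h_i^\#(V)=\{0\}$. If $V$ meets $B$, this holds because (T3) gives $\Phi^\#(V)=\{1\}$. Otherwise it holds by the choice of $\Lambda$.

Finally, let $f=\sum_jl_jh_j$. On an inner box of $B_i$, the interval of $h_i$ is positive. The intervals of the other $h_j$ with the same label are non-negative, and those with the opposite label are $\{0\}$. So $f$ is completely $\#$-provable. It has folding depth $\lceil\log_2\tau(D)\rceil$ and $O(n^2d)$ neurons. ∎

### B.3 Proof of Theorem 5.3

Theorem 5.2 gives $1\Rightarrow2$. The inclusions (1) give $2\Rightarrow4$ and $3\Rightarrow4$.

**$4\Rightarrow1$.** Suppose a component $C$ of $N_i$ lies in no facet. It is a finite union of boxes, so it is compact. Each $C|_k$ is either a non-degenerate interval or a single interior point of $B_i|_k$. Hence $\operatorname{relint}\mathcal H(C)\subseteq\operatorname{int}B_i$. Since $f$ vanishes on $C$, Theorem 4.2 gives an inner box that $\star$ does not prove.

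**$1\Rightarrow3$.** Use the facet tests of B.2. Write $S=\sum_{r=1}^\tau\varphi_r$, and define
$$w_0=\operatorname{ReLU}(1-S),\qquad w_r=\operatorname{ReLU}(2\varphi_r-1)\quad(1\le r\le\tau),$$
$$h_i=\operatorname{ReLU}\Big(w_0+\sum_{r=1}^\tau(\varphi_r-w_r)-(\tau+1)\Lambda\operatorname{dist}_B(x)\Big).$$
The network $f=\sum_jl_jh_j$ has depth at most $8$ and $O(n^2d)$ neurons.

Let $V$ be a cell opposite to $B=B_i$. If $V$ meets $B$, then by (T3) the interval of $w_0+\sum_r(\varphi_r-w_r)$ is $\{0\}$. Otherwise, by (T1), its upper endpoint is at most $\tau+1$, while the subtracted term is at least $\tau+1$. In both cases $h_i^\#(V)=\{0\}$.

Now let $M$ be an inner box of $B_i$, and consider any point of $R_m(M)$. Each node lies in its interval. Thus the neurons of $\operatorname{dist}_B$ vanish, and $0\le\varphi_r\le1-\eta$ by (T2).

For $0\le v\le1-\eta$ we have $(1+\eta)v\le1$, and so
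$$\operatorname{ReLU}(2v-1)\le(1-\eta)v.$$
This linear bound passes to the convex hull of the graph, giving $w_r\le(1-\eta)\varphi_r$. The relaxation also enforces $w_0\ge\max\{0,1-S\}$, and it keeps $h_i$ above its pre-activation. Therefore
$$h_i\ge\max\{0,1-S\}+\eta S\ge\eta.$$
Every $h_j$ is non-negative, and those of the opposite label vanish because $h_j^\#(B_i)=\{0\}$. Hence $l_if\ge\eta$ throughout the relaxation. ∎

### B.4 Proof of Theorem 5.5

The inclusions (1) give $2\Rightarrow3$.

**$1\Rightarrow2$.** The open neighborhoods from Definition 5.4, together with the complement of $N_i$, cover $B_i$. By the Lebesgue number lemma, we can cut $B_i$ into finitely many cells $W$ such that each $N_i\cap W$ lies in a facet $F_W$ of $B_i$. Let $s_W$ be the signed distance to the hyperplane of $F_W$, positive on $\operatorname{int}B_i$. Put
$$h_W=\operatorname{ReLU}\big(s_W-\Lambda\operatorname{dist}_W\big).$$
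Its interval is positive on every box in $W\cap\operatorname{int}B_i$.

We claim that $h_W^\#(V)=\{0\}$ for every opposite cell $V$. If $V$ misses $W$, this holds for large $\Lambda$. Otherwise $V\cap W\subseteq F_W$. Write the hyperplane of $F_W$ as $x_k=c$. Then $V|_k\cap W|_k=\{c\}$, and the non-degenerate interval $W|_k$ extends from $c$ to the side where $s_W>0$. So $s_W\le0$ on $V$, which proves the claim.

As in B.2, interval analysis of $f=\sum_il_i\sum_Wh_W$ now proves every box in $W\cap\operatorname{int}B_i$. Every inner box $M$ of $B_i$ is the union of the boundedly many non-empty boxes $M\cap W$.

**$3\Rightarrow1$.** Let $f$ be completely $\star$-provable with at most $q$ pieces. Then $f$ has the correct signs on the cell interiors, so it vanishes on the contact sets.

Suppose local flatness fails at $p\in N_i$. Let $S\neq\emptyset$ be the set of coordinates in which $p$ is at an endpoint of $B_i$. After translating and reflecting, assume that $p=0$ and $B_i|_k=[0,b_k]$ for $k\in S$.

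Contact boxes that miss $p$ also miss a neighborhood of $p$. So for each $k\in S$, some contact box contains $p$ and is not contained in $\{x_k=0\}$. That box contains a segment from $0$ in the direction of the unit vector $e_k$. Consequently there is $\rho_0\in(0,\min_{k\in S}b_k)$ such that
$$C_\rho=\bigcup_{k\in S}[0,\rho]\,e_k\subseteq N_i\qquad\text{for all }0<\rho\le\rho_0.$$

The set $C_\rho$ is connected and has hull $[0,\rho]^S\times\{0\}$. By Theorem 4.2 and monotonicity in the box, there is $\rho'\in(0,\rho)$ with
$$0\in f^\star\big([\rho',\rho]^S\times\{0\}\big).$$
Iterating from $\rho_0$ gives $\rho_0>\rho_1>\dots>\rho_q>0$ such that none of the boxes $[\rho_{a+1},\rho_a]^S\times\{0\}$ is proved.

The $q+1$ points $\rho_a\sum_{k\in S}e_k$ lie in a common inner box of $B_i$. In any cover of it by $q$ boxes, one box contains two of these points. That box contains one of the unproved boxes above, so it is not proved either. This is a contradiction. ∎
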